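\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\R}{{\mathbb R}}
\newcommand{\T}{{\mathbb T}}
\newcommand{\Cov}{\mathop{\rm Cov}}
\newcommand{\diag}{\mathop{\rm diag}}
\newcommand{\tr}{\mathop{\rm tr}}
\newcommand{\one}{{\bf 1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Loss of Self-averaging in On-line Learning\\ from a Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The thermodynamic limit of on-line learning is determined for inputs which
are successive windows of one Gaussian white signal. The network has a fixed
number of weight vectors, teacher and initial weights are Gaussian, and the
learning rule is any smooth function of the local fields with bounded
derivatives. Neither convexity nor symmetry is assumed. The order parameters
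converge in probability, for all times if the Lipschitz constant of the rule
is below an absolute constant, and for short times otherwise. The limit obeys
closed equations driven by the Brownian motion of the rescaled signal. It is
deterministic for odd rules. Under an explicit nondegeneracy condition on the
mean update, it is random at all small positive times, so that self-averaging
fails.
\end{abstract}

The theory of on-line learning describes a network with many weights by a few
order parameters which obey ordinary differential equations, e.g.\ \cite{SS}.
Reents and Urbanczik \cite{RU} justified this description by proving that the
order parameters are self-averaging. Later theorems cover further scaling
regimes \cite{BGJ}, anisotropic inputs \cite{CPPS} and non-Gaussian inputs
\cite{GJ}. All of them require a new, independent pattern at each step.

A network which learns from a time series does not receive such patterns. Its
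input is a window of the last $N$ values of a signal, so each step supplies
one new random number instead of $N$. In adaptive filtering it is customary to
treat the windows as independent nevertheless. This approximation has been
examined for small steps at fixed $N$ \cite{small}, by exact moment equations
for short linear filters \cite{exact}, and by asymptotic theories of long
linear filters \cite{long}. There are also general theorems on nonlinear
iterations with structured matrices \cite{AMP,GJKP}, but they concern a fixed
number of iterations and matrices of bounded norm. Neither restriction is met
here, and we know of no published theorem on the thermodynamic limit of a
multilayer network trained on sliding windows.

Our aim is to find this limit and to decide whether it is self-averaging. We
treat a Gaussian white signal and smooth rules, for all times if the learning
rate is below a bound independent of $N$ and of the time, and for short times
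at any learning rate. It turns out that the high frequencies of the signal
average out while the lowest ones do not. We begin with an elementary example
and then set up the general framework and the limiting equations. The proof of
convergence follows. Its main new ingredient is a way of removing the unstable
frequencies from the signal without revealing where they were. The last
paragraphs compute the leading fluctuations and apply the result to a
committee machine.

As a first example, let $x_p$, $p\in{\mathbb Z}$, be independent standard
normal variables and let
\begin{equation}
\xi^\mu=(x_\mu,x_{\mu-1},\ldots,x_{\mu-N+1})^T .\label{window}
\end{equation}
To compare different $N$ we generate the signal from one two-sided Brownian
motion $Z$,
\begin{equation}
x_p=\sqrt N\,\bigl(Z((p+1)/N)-Z(p/N)\bigr).\label{signal}
\end{equation}
Take the Hebb rule with all labels equal, $w^{\mu+1}=w^\mu+\xi^\mu/N$, and
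$w^0=0$. Independent inputs would give $|w^{tN}|^2\to t$. For the windows
(\ref{window}) the sums telescope, and $|w^{tN}|^2\to t+2\Upsilon_t$ with
\begin{equation}
\Upsilon_t=\frac12\left(\int_0^1\bigl(Z(t-s)-Z(-s)\bigr)^2{\rm d}s-t\right).
\label{ups}
\end{equation}
This variable is centered and has variance
$\frac12\int_0^1\!\int_0^1(t-|s-s'|)_+^2\,{\rm d}s\,{\rm d}s'$, which is
$t^3/3-t^4/12$ for $t\le1$. The example has no feedback from the weights to
the updates. The question is what becomes of such fluctuations in a nonlinear
network.

So let the columns of $J^\mu\in\R^{N\times d}$ be the weight vectors, with $d$
fixed, and consider
\begin{equation}
J^{\mu+1}=J^\mu+N^{-1}\xi^\mu g(h_\mu)^T,\qquad h_\mu={J^\mu}^T\xi^\mu,
\qquad Q^\mu={J^\mu}^TJ^\mu.\label{rule}
\end{equation}
Teacher vectors are columns for which the component of $g$ vanishes. Thus
$Q^\mu$ contains all overlaps, and backpropagation in a soft committee machine
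\cite{SS} is a special case. Indices such as $tN$ are rounded up. Our
conditions are:
\begin{description}
\item[(a)] The inputs are given by (\ref{window}) and (\ref{signal}).
\item[(b)] The rows of $\sqrt NJ^0$ are independent ${\cal N}(0,Q_0)$ vectors,
independent of $Z$. The matrix $Q_0$ may be singular.
\item[(c)] $g:\R^d\to\R^d$ is $C^2$ with bounded first and second derivatives.
We write $\eta$ for its Lipschitz constant.
\end{description}

The limit involves three Gaussian averages of the rule. For
$h\sim{\cal N}(\bar h,V)$ put
\begin{equation}
\bar g=\la g(h)\ra,\qquad A=\la\nabla g(h)\ra,\qquad
\Sigma=\Cov\bigl(g(h)-Ah\bigr).\label{coef}
\end{equation}
Let $Y$ be a complex Brownian motion with $\la|Y(1)|^2\ra=1$, and let
$\gamma_0,\gamma_1$ be standard normal vectors in $\R^d$, all independent of
each other and of $Z$. The average over $Y,\gamma_0,\gamma_1$ at fixed $Z$ is
written $\la\cdot\ra_Y$. The limiting state at time $\tau$ consists of two
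functions of $s\in[0,1)$. The profile $m(\tau,s)\in\R^d$ is the slowly varying
part of the weights, and $\psi(\tau,s)\in{\mathbb C}^d$ represents a typical
high frequency. They start from $m=0$, $\psi=Q_0^{1/2}\gamma_0$ and obey
\begin{equation}
\begin{aligned}
\bar h(\tau)&=\int_0^1\dot Z(\tau-s)\,m(\tau,s)\,{\rm d}s,&
\partial_\tau m&=\dot Z(\tau-s)\,\bar g,\\
\phi(\tau)&=\int_0^1\dot Y(\tau-s)\,\psi(\tau,s)\,{\rm d}s,&
\partial_\tau\psi&=\overline{\dot Y(\tau-s)}\,
\bigl(A\phi+\Sigma^{1/2}\gamma_1\bigr).
\end{aligned}\label{limit}
\end{equation}
Here (\ref{coef}) is evaluated at $\bar h(\tau)$ and
$V(\tau)=\la\phi(\tau)\phi(\tau)^*\ra_Y$, which is real by the symmetry
$Y\to\bar Y$. The order parameters are
\begin{equation}
Q(t)=\int_0^1\bigl(mm^T+\la\psi\psi^*\ra_Y\bigr)(t,s)\,{\rm d}s.\label{Qlim}
\end{equation}

Since white noise appears in (\ref{limit}), we define these equations by their
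Euler scheme. Fix an integer $\Lambda>t+1$ and let
$\T=\R/\Lambda{\mathbb Z}$. For an integer cutoff $R$ put
$\chi_R(\beta)=\beta\min(1,R/|\beta|)$. Let ${\cal C}_Z$ be the operator on
$L^2(\T)$ which multiplies $e^{2\pi ils/\Lambda}$ by
\[
\chi_R\Bigl(\int_{-1}^{\Lambda-1}e^{-2\pi ils/\Lambda}\,{\rm d}Z(s)\Bigr).
\]
Without the cutoff this is convolution with $\dot Z$. Define ${\cal C}_Y$ in
the same way. For a power of two $\kappa$, run through the intervals
$I=[r/\kappa,(r+1)/\kappa)\cap[0,t)$. On $I$ set $\bar h={\cal C}_Zm$ and
$\phi={\cal C}_Y\psi$. Then add $1_{[0,1)}{\cal C}_Z^*1_I\bar g$ to $m$, and add
$1_{[0,1)}{\cal C}_Y^*1_I(A\phi+\Sigma^{1/2}\gamma_1)$ to $\psi$. The resulting
value of (\ref{Qlim}) is a function of $Z$, which we call $Q_{\kappa,R}(t)$.

\begin{theorem}
There are an absolute constant $\eta_0>0$ and times $t_0(\eta)>0$ with the
following property. Assume (a--c), and assume that either $\eta\le\eta_0$ and
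$t>0$ is arbitrary, or $0<t\le t_0(\eta)$. Then
$Q(t)=\lim_{\kappa\to\infty}\lim_{R\to\infty}Q_{\kappa,R}(t)$ exists in
probability, and $Q^{tN}\to Q(t)$ in probability as $N\to\infty$.
\end{theorem}

To say when this limit is random, let
$\Phi(h)=hg(h)^T+g(h)h^T+g(h)g(h)^T$. For independent inputs the order
parameters would follow $\dot Q=\la\Phi(h)\ra_{h\sim{\cal N}(0,Q)}$. With
averages over $h\sim{\cal N}(0,Q_0)$ define
\[
\bar g_0=\la g\ra,\quad G=\la\Phi\ra,\quad
\Xi=\la(\bar g_0\cdot\nabla)\Phi\ra,\quad
\Xi_0=\la(\bar g_0\cdot\nabla)(hg^T+gh^T)\ra .
\]

\begin{theorem}
Assume (a--c). The error terms below are meant in probability.
\begin{description}
\item[(i)] If $g$ is odd, the limit in Theorem 1 is deterministic.
\item[(ii)] As $t\to0$,
\begin{equation}
Q(t)=Q_0+tG+\Xi\,\Upsilon_t+o(t^{3/2}).\label{smallt}
\end{equation}
If $\Xi\ne0$, then $Q(t)$ is not deterministic for any sufficiently small
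$t>0$.
\item[(iii)] Fix any $t>0$ and use the rule $\epsilon g$. As $\epsilon\to0$,
$Q(t)$ is a deterministic matrix plus
$\epsilon^2\Xi_0\Upsilon_t+o(\epsilon^2)$. If $\Xi_0\neq0$, it is not
deterministic for any sufficiently small $\epsilon>0$.
\end{description}
\end{theorem}

A few conventions are needed for the proofs. We write $|\cdot|$ for the
Euclidean norm of an array, $\|\cdot\|$ for the operator norm, and
$\|B\|_p^p=N^{-1}\tr(B^*B)^{p/2}$. Constants $C,c$ never depend on $N$, which
is taken large. Put
\[
u=\sqrt NJ,\qquad X_{\mu i}=x_{\mu-i}/\sqrt N\quad(0\le\mu<tN,\ 0\le i<N),
\qquad K=XX^T .
\]
For a power of two $q$, a {\em cell of order} $q$ is a maximal set of integers
on which $\lfloor q\mu/N\rfloor$ is constant. Cells of order 1 are called
{\em periods}. In the {\em batch dynamics of order} $\kappa$ the batches are
the cells of order $\kappa$, and fields are computed from the weights at the
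start of the batch. If $h,f$ have rows $h_\mu^T,g(h_\mu)^T$ and $u$ is the
final state, then
\begin{equation}
h=Xu^0+Lf,\qquad u=u^0+X^Tf.\label{batch}
\end{equation}
Here $L_{\mu\nu}=K_{\mu\nu}$ if $\nu$ lies in an earlier batch than $\mu$, and
$L_{\mu\nu}=0$ otherwise. For $\kappa\ge N$ this is the on-line dynamics
(\ref{rule}).

We prove Theorem 1 in three steps. The first replaces (\ref{rule}) by a batch
dynamics of fixed order, the second introduces the cutoff $R$, and the third
takes $N\to\infty$ at fixed $\kappa$ and $R$.

The first step is the hard one. The norm of $K$ is of order $\log N$ (compare
\cite{SV}), because the signal is unusually strong at a few frequencies.
Without convexity, a worst-case estimate lets a perturbation grow by a power of
$N$ in each period. We shall modify these frequencies, but must then exclude
that the weights concentrate on them. This will be impossible if the modified
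signal does not show where it was changed.

Consider the signal $x_0,\ldots,x_{N-1}$ of one period. The circulant
$\Gamma_{\mu i}=x_{(\mu-i)\bmod N}/\sqrt N$ has eigenvalues
$\lambda_l=N^{-1/2}\sum_px_pe^{-2\pi ilp/N}$. They satisfy
$\lambda_{-l}=\bar\lambda_l$ and are independent Gaussians of variance 1 for
$0\le l\le N/2$. Introduce levels $n_-\le n\le n_+$, where $n_-$ is a large
constant and $n_+$ is as large as needed, and put
\[
k_n=2^{2^n},\qquad M_n=C_0\log_2k_n .
\]
A {\em band of level} $n$ is a nonempty intersection of $[0,N/2]$ with an
integer interval $[ak_n,(a+1)k_n)$. Bands of different levels are regarded as
different. A band $b$ of level $n$ is {\em regular} if
\begin{equation}
\Bigl|\sum_{l\in B}(\lambda_l\bar\lambda_{l+a}-\delta_{a0})\Bigr|
\le M_n+\sqrt{M_n|B|}\label{regular}
\end{equation}
for all intervals $B$ and integers $a$ with $B,B+a\subset b$. Each sum is a
centered Gaussian quadratic form with operator norm at most $C$ and squared
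Hilbert--Schmidt norm at most $C|B|$. By Bernstein's inequality, a band is
irregular with probability at most $Ck_n^3e^{-cM_n}$. We fix the absolute
constant $C_0$, a power of two, so that this is at most $k_n^{-25}$.

\begin{lemma}
There are random sequences $\lambda^n$, defined jointly with $\lambda$, such
that all bands of level $n$ are regular for $\lambda^n$ and, for every $l$,
\begin{equation}
\Pr(\lambda^n_l\ne\lambda_l)\le2k_n^{-12},\qquad
\Pr(\lambda_l^{n+1}\ne\lambda_l^n\mid\lambda^n)\le3k_n^{-12}.\label{hidden}
\end{equation}
\end{lemma}

Resampling violated constraints is a familiar device \cite{MT}. The point here
is that the second bound holds conditionally on $\lambda^n$. To prove the lemma
we carry out one construction for each $n$, in decreasing order of $n$.
Construction $n$ starts from $\lambda$. It visits all bands of level $n$, then
all bands of level $n+1$, and so on. Let $y_b^n$ be the content of the band $b$
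when it is visited. A band of level $n$ is rejected if it is irregular. A band
of level $r>n$ is rejected if
\begin{equation}
\Pr(b\mbox{ is rejected in construction }n+1\mid y_b^n)>2^{-r}k_n^{-12}.
\label{reject}
\end{equation}
The content of a rejected band is replaced by a new independent sample from the
law of $y_b^n$ conditioned on acceptance. The final sequence is $\lambda^n$.
Its bands of level $n$ are regular, since this holds after the first round of
visits and is inherited by all later replacements.

By repeated use of Markov's inequality, construction $n$ rejects a given band
of level $r$ with probability at most
\[
k_r^{-25}\prod_{n\le i<r}2^rk_i^{12}\le k_r^{-13}2^{r^2}\le k_r^{-12}.
\]
Next, the content of a band after its visit is independent of the list of
rejections which this construction has made at and below that band. This
follows by induction on the level. Disjoint sub-bands evolve independently, so
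$y_b^n$ is independent of the list below $b$. The decision at $b$ is a function
of $y_b^n$, and the new content has the same law whichever way it goes.
Consequently the event that construction $n$ rejects some band containing $l$
is independent of $\lambda^n$. Its probability is at most $2k_n^{-12}$, and
outside it $\lambda_l^n=\lambda_l$.

Outside this event, $\lambda_l^{n+1}\ne\lambda_l^n$ requires a band $b\ni l$,
of some level $r>n$, which is accepted in construction $n$ and rejected in
construction $n+1$. Now $\lambda^n$ is a function of $y_b^n$, of the randomness
outside $b$, and of the replacement samples of construction $n$ for $b$ and the
bands above it. The last two are jointly independent of $(y_b^n,y_b^{n+1})$. By
(\ref{reject}), the conditional probability of such a disagreement at $b$ given
$\lambda^n$ is therefore at most $2^{-r}k_n^{-12}$. Summing over $r$ proves
Lemma 1.

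Regularity makes the inputs in a short stretch of time almost orthonormal.

\begin{lemma}
Let $\Gamma$ be the real circulant with eigenvalues $\lambda^n$, and let
$M_n\le q\le\min(k_n,N)$. For a cell $I$ of order $q$ and any interval $I'$ of
columns, the submatrix $\Gamma_{II'}$ satisfies
\begin{equation}
\bigl\|\Gamma_{II'}\Gamma_{II'}^T-(|I'|/N)\,{\rm Id}\bigr\|\le C(M_n/q)^{1/4}
\label{flat}
\end{equation}
with an absolute constant $C$. In particular
$\|\Gamma_{II}\|\le C(M_n/q)^{1/8}$.
\end{lemma}

Write $M=M_n$ and $\Delta=\lfloor(q/M)^{1/4}\rfloor$. For $|a|\le\Delta$ and
any arc $B$ of at most $q$ frequencies modulo $N$, the sum in (\ref{regular})
is at most $C\sqrt{Mq}$ in modulus. Indeed, $B$ and $B+a$ meet a bounded number
of bands and mirror images of bands. Pairs $(l,l+a)$ within one of these are
covered by (\ref{regular}). The other pairs form a bounded number of intervals
of length at most $\Delta$. They contribute at most $C(M+\Delta)$, by
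Cauchy--Schwarz and the case $a=0$.

After a cyclic shift we may assume $I\subset[0,N/q)$. Let $v$ be a unit vector
supported on $I$, with unitary Fourier transform $\hat v$. Then
$\sum_l|\hat v_{l+1}-\hat v_l|^2\le C/q^2$. Hence
$w_l=\hat v_l\overline{\hat v_{l+a}}$ satisfies $\sum|w_l|\le1$ and
$\sum|w_{l+1}-w_l|\le C/q$. Summation by parts on arcs of length between $q/2$
and $q$ gives
\[
\sum_pe^{2\pi iap/N}(\Gamma^Tv)_p^2=\sum_lw_l\bar\lambda_l\lambda_{l+a}
=\delta_{a0}+O(\sqrt{M/q}).
\]
The indicator of an arc of the circle $\R/{\mathbb Z}$ lies between two
trigonometric polynomials of degree $\Delta$, each at $L^1$ distance
$1/(\Delta+1)$ from it \cite{Mon}. So $\sum_{p\in I'}(\Gamma^Tv)_p^2$ differs
from $|I'|/N$ by at most $1/\Delta+C\Delta\sqrt{M/q}$, which proves Lemma 2.

We can now define a family of stable approximations. Let $T=\lceil t\rceil$ and
apply Lemma 1 independently to the periods $j=-1,\ldots,T-1$ of the signal,
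whose circulants we call $\Gamma_j$. Number the rows of $X$ in period $j$ from
$0$ to $N-1$. This block of $X$ equals $\Gamma_j$ on and below the diagonal and
$\Gamma_{j-1}$ above it. (Rows beyond time $t$ are dropped at the end, which
increases no norm.) Choose levels $n_j$ with $n_{j-1}-n_j\in\{1,2\}$, so that
{\em later periods are truncated more strongly}. In period $j$, with
$k=k_{n_j}$ and $M=M_{n_j}$, make three changes to the batch dynamics of order
$\kappa$. Use the sequences of levels $n_j$ and $n_{j-1}$ for the two
circulants. Set to zero each square $I\times I$ for which $I$ is a cell of
order $k$ with more than one element. Finally, use batches of order
$\min(\kappa,k)$.

Let $X,L$ now denote the resulting matrices within this period. For a cell $I$
of order $q$, with $4M\le q\le\min(k,N)$, let $X_I$ consist of the rows in $I$.
We claim that
\begin{equation}
\|X_{II}\|^2+\|X_IX_I^T-{\rm Id}\|+\|L_{II}\|\le C(M/q)^{1/4}.\label{cell}
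\end{equation}
Classify each off-diagonal entry of a square by the largest order $q'$ for
which its row and column lie in the same cell. Each class is a direct sum of
blocks which join the two halves of a cell of order $q'$, and only orders
$q\le q'<\min(k,N)$ contribute. For $X_{II}$, Lemma 2 bounds the class $q'$ by
$C(M/q')^{1/8}$ and the diagonal by $C(M/q)^{1/8}$. Summing over the powers of
two $q'$ gives the first bound. The columns to the left and to the right of $I$
belong to one circulant each, so (\ref{flat}) gives the second bound. Applied
to cells of order $q'$, it bounds the class $q'$ of $L_{II}$ by $C(M/q')^{1/4}$,
and the third bound follows. Taking $q=4M$, we also get $\|X\|\le C\sqrt M$.
Moreover, the same classification shows that the passage from $XX^T$ to $L$ is
a linear map which increases operator norms at most by a factor $\log_2k$.

To see that this system is stable, perturb its equations in one period to
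\[
h=Xu_-+Lf+e,\qquad u_+=u_-+X^Tf+e',
\]
where $u_\mp$ are the weights at the two ends of the period. Let $\delta$
denote the difference from an unperturbed solution. Go through the cells $I$ of
order $q=4M$, and let $u_I$ be the weights at the start of $I$. If $\eta_0$ is
small, then $\eta\|L_{II}\|\le1/2$. Hence
$|\delta h_I|\le C|\delta u_I|+2|e_I|$, and at the end of the cell
\[
|\delta u|\le(1+C\eta)|\delta u_I|+C\eta|e_I|.
\]
If $\kappa<q$ we go through the batches instead. The rows of one batch have
squared norm at most $Cq/\kappa$, which gives a factor $1+C\eta q/\kappa$. In
both cases the total amplification is at most a power of $M$ times
$e^{C\eta q}=k^{C'\eta}$, with $C'$ absolute. We fix $\eta_0$ so small that
\begin{equation}
|\delta h|+|\delta u_+|\le Ck^{1/60}\bigl(|\delta u_-|+|e|+|e'|\bigr).
\label{stable}
\end{equation}
For arbitrary $\eta$, take $q=C_\eta M$ with $C_\eta$ so large that
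$\eta\|L_{II}\|\le1/2$, and increase $n_-$ accordingly. At most $qt+1$ cells
are traversed, so (\ref{stable}) again holds for $t\le t_0(\eta)\le1$. This is
the only place where $\eta$ or $t$ is restricted.

Next we raise one level $n_j$ by 1, keeping the differences of successive
levels in $\{1,2\}$. Let $k,M$ belong to the old value of $n_j$. The matrices
change only in periods $j$ and $j+1$. We insert the old solution into the new
equations and estimate the residuals $e,e'$ in two parts.

First change the signal alone, and let $\delta\Gamma$ be the change of
$\Gamma_j$. By (\ref{regular}) all eigenvalues involved have squared modulus at
most $CM$. Suppose that $w$ is {\em any} function of $u^0$ and of the old
truncated signals. Then Parseval's identity and the conditional bound in
(\ref{hidden}) give
\begin{equation}
\la|\delta\Gamma\,w|^2\ra+\la|\delta\Gamma^Tw|^2\ra\le CMk^{-12}\la|w|^2\ra .
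\label{blind}
\end{equation}
In each of the two periods, $\delta X$ is a sum of at most $k^2$ submatrices of
$\delta\Gamma$. Further, $\delta L$ is a sum over at most $k^2$ pairs of batches
of the terms $\delta X_I(X_{I'}^{\rm old})^T+X_I^{\rm new}\delta X_{I'}^T$. When
these matrices are applied to the old solution, $\delta\Gamma$ or its transpose
always acts on a vector allowed in (\ref{blind}). In root mean square, the
residuals are thus at most $CMk^{-2}$ times the size of the old $(u_-,f)$.

Second, with the new signal, change the resolution in period $j$ from $k$ to
$k^2$. (Nothing is to be done if $j=-1$ or $k\ge N$.) By (\ref{cell}) with
$q=k$, the entries restored to $X$ have norm at most $C(M/k)^{1/8}$, and the
part of the new $L$ inside old batches has norm at most $C(M/k)^{1/4}$. Hence
$X$ and $L$ change by at most $CM^2k^{-1/8}\le Ck^{-1/9}$ in operator norm.

The residuals are amplified only in the periods from $j$ on. Their resolutions
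are at most $k^2,k^{1/2},k^{1/4},\ldots$, so the product of the factors in
(\ref{stable}) is at most $C^Tk^{3/60}$. The exponent does not depend on $T$,
which is the reason for letting the levels decrease in time. Let ${\cal S}$
collect all fields and the weights at the ends of all periods, and put
$[{\cal S}]^2=\la|{\cal S}|^2\ra/N$. Since $|f|\le C(\sqrt N+|h|)$, we have shown
\begin{equation}
[{\cal S}^{\rm new}-{\cal S}^{\rm old}]\le
Ck^{-1/20}\bigl(1+[{\cal S}^{\rm old}]\bigr),\label{onestep}
\end{equation}
where $C$ depends on $T$ but not on $\kappa$ or the levels.

Let ${\cal S}_n$ be the solution for the levels $n_j=n-j$. We pass from
${\cal S}_n$ to ${\cal S}_{n+1}$ by raising $n_{-1},n_0,\ldots$ in turn. For
$n=n_-+T$ the matrices and the number of batches are bounded, so
$[{\cal S}_n]\le C$. The factors in (\ref{onestep}) are summable, and thus
$[{\cal S}_n]$ stays bounded for all $n$. We stop at the first $n=n_*$ with
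$k_{n_*-T}\ge N$. Up to this point $M=O(\log N)$, so the orders $q$ used for
(\ref{stable}) are indeed below $N$. We obtain
\begin{equation}
[{\cal S}_{n_*}-{\cal S}_n]\le Ck_{n-T}^{-1/20}.\label{chain}
\end{equation}
By the first bound in (\ref{hidden}), ${\cal S}_{n_*}$ is the unmodified batch
dynamics of order $\kappa$ with probability $1-O(N^{-11})$. On the other hand,
${\cal S}_n$ is the same for all $\kappa\ge k_n$, including the on-line case.
Write $Q_\kappa^N$ for the final order parameters of the batch dynamics, and
let ${\rm dist}$ be the usual metric for convergence in probability. Then
\begin{equation}
\lim_{\kappa\to\infty}\limsup_{N\to\infty}\,
{\rm dist}(Q^{tN},Q_\kappa^N)=0,\label{step1}
\end{equation}
which completes the first step.

For the second step fix $\kappa$ and return to the original signal. As in
\cite{SV}, we view $X$ as a corner of one large circulant. From now on $\Gamma$
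is the circulant of size $\Lambda N$ built from $x_p/\sqrt N$,
$-N\le p<(\Lambda-1)N$. Its eigenvalues $\beta_l$, $0\le l\le\Lambda N/2$, are
independent Gaussians of variance $\Lambda$. Take a sequence of independent
copies of $\beta_l$ which starts with $\beta_l$ itself, and let $\beta_l^R$ be
the first one of modulus at most $R$. This value is independent of the event
$|\beta_l|>R$. Outside that event, $\beta_l^R=\beta_l^{R+1}=\chi_R(\beta_l)$.

So (\ref{blind}) holds, with the factor $CR^2e^{-cR^2}$, when $\beta^R$ is
replaced by either $\beta^{R+1}$ or $\chi_R(\beta)$. There are at most
$\kappa t+1$ batches, and each is a map with Lipschitz constant at most $CR^2$.
Either replacement therefore changes the solution by at most $CR^Ce^{-cR^2}$ in
the norm $[\cdot]$. This is summable in $R$, and at fixed $N$ we have
$\beta^R=\beta$ for large $R$. If $Q_{\kappa,R}^N$ is computed with the
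eigenvalues $\chi_R(\beta_l)$, it follows that
\begin{equation}
\lim_{R\to\infty}\limsup_{N\to\infty}\,
{\rm dist}(Q_\kappa^N,Q_{\kappa,R}^N)=0.\label{step2}
\end{equation}

In the third step $\kappa$ and $R$ are fixed, and $\Gamma$ has the eigenvalues
$\chi_R(\beta_l)$. All matrices are padded with zeros to size $\Lambda N$. Call
a sequence of vectors $v$ {\em slow} if the step functions
$s\mapsto v_{\lfloor Ns\rfloor}$ converge in $L^2(\T)$. Let ${\cal A}$ be the
algebra generated by $\Gamma$, $\Gamma^T$ and the diagonal matrices with
uniformly bounded, slow diagonals. It contains $X$ and $L$. For
$B\in{\cal A}$, let $B_Z$ and $B_Y$ be the operators obtained by replacing each
diagonal factor by its limit and $\Gamma$ by ${\cal C}_Z$ or ${\cal C}_Y$.

\begin{lemma}
For almost every $Z$ the following holds for all $B,B'\in{\cal A}$. If $v$ is
slow with limit $v_\infty$, then $Bv$ is slow with limit $B_Zv_\infty$. The
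diagonal of $BB'^*$ is slow with limit
$\la(B_Y1)\overline{(B'_Y1)}\ra_Y$. Finally,
$N^{-1}\sum_{\mu\ne\nu}|B_{\mu\nu}|^4\to0$.
\end{lemma}

For fixed $l$, $\beta_l$ converges almost surely to the integral which defines
${\cal C}_Z$. This gives the first assertion for $\Gamma$ and $\Gamma^T$ acting
on exponentials, and the general case follows by boundedness.

For the other two assertions, suppose first that all diagonal factors are
powers of $U=\diag(e^{2\pi i\mu/\Lambda N})$. Conjugation by $U$ shifts the
index $l$. So $B$ is a finite sum of terms $U^a\Gamma_F$, where $\Gamma_F$ is a
circulant whose $l$-th eigenvalue $F_l$ is a fixed polynomial in finitely many
$\chi_R(\beta_{l+a'})$ and their conjugates. For all but a bounded number of
$l$, the average $\la F_l\ra$ equals the value $\la F\ra$ computed with
independent complex Gaussians. Changing one $\beta_l$ changes an entry of
$\Gamma_F$ by $O(1/N)$. By the bounded differences inequality and
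Borel--Cantelli, the largest entry of $\Gamma_F-\la F\ra{\rm Id}$ tends to zero
almost surely, simultaneously for the countably many monomials $F$. Since the
operator norms are bounded, the last assertion follows. The diagonal of
$U^a\Gamma_F(U^{a'}\Gamma_{F'})^*$ tends to
$e^{2\pi i(a-a')s/\Lambda}\la F\bar F'\ra$. This is the stated limit, because
the Fourier coefficients of $\dot Y$ are independent complex Gaussians of
variance $\Lambda$.

In general, replace each diagonal factor by a Fej\'er mean of its limit. This
keeps the operator norms bounded. It changes $B$ arbitrarily little in
$\limsup_N\|\cdot\|_2$, and it changes $B_Y1$ arbitrarily little in mean
square. Both assertions pass to the limit, and Lemma 3 is proved. In particular
${\cal A}$ contains the diagonal part of each of its members.

Fix such a path $Z$. The only randomness left is a standard Gaussian array $z$,
with $u^0=zQ_0^{1/2}$, and all fields together are a Lipschitz function of $z$,
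uniformly in $N$. For an independent copy $z'$ and $0\le\rho\le1$ put
$z_\rho=\rho z+\sqrt{1-\rho^2}z'$. A superscript $\rho$ means evaluation at
$z_\rho$. We use the Gaussian Poincar\'e inequalities
$\la|F-\la F\ra|^p\ra\le C\la|\nabla F|^p\ra$ for $p=2,4$ \cite{Pis}, and the
interpolation formula
\begin{equation}
\Cov\bigl(F(z),F'(z_\rho)\bigr)=
\int_0^\rho\la(\nabla F)(z)\cdot(\nabla F')(z_\sigma)\ra\,{\rm d}\sigma.
\label{interp}
\end{equation}
We also use Chatterjee's inequality \cite{Cha}: the total variation distance of
$F(z)$ from the normal law with the same mean and variance is at most
\begin{equation}
2\sqrt5\,\bigl(\la|\nabla F|^4\ra\la\|\nabla^2F\|^4\ra\bigr)^{1/4}/\,
{\rm Var}(F).\label{chat}
\end{equation}

We prove the following by induction over the batches, for every $\rho$.
\begin{description}
\item[(H)] The mean $\la h_\mu\ra$ and the covariance $\Cov(h_\mu,h_\mu^\rho)$
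are slow. The mean tends to $\bar h$ and, for $\rho=1$, the covariance tends to
$V$, both given by the Euler scheme. The bounded Lipschitz distance of
$(h_\mu,h_\mu^\rho)$ from the Gaussian law with the same mean and covariance
tends to zero on average over $\mu$.
\end{description}
Assume (H) for an initial, possibly empty, set of batches, which we call the
past. Let ${\cal D}$ be the algebra generated by the bounded slow diagonal
matrices and by the matrices $\diag\varphi(h_\mu,h_\mu^\rho)$, restricted to
the past, with $\varphi$ bounded and Lipschitz. For $D\in{\cal D}$ the vector
of diagonal entries is a uniformly Lipschitz function of $(z,z')$, and
$\la D\ra\in{\cal A}$ by (H). A {\em word} is a finite product of real members
of ${\cal A}$ and ${\cal D}$. Matrices which also act on the index
$1,\ldots,d$ are treated as $d\times d$ arrays of sums of words. Call $W$
{\em diffuse} if $N^{-1}\sum_{\mu,\nu}\la W_{\mu\nu}^4\ra\to0$.

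\begin{lemma}
The off-diagonal part of every word is diffuse.
\end{lemma}

We center the factors, as in the theory of freeness over the diagonal
\cite{ACDGM}. Call $B_0D_1B_1\cdots D_pB_p$ reduced if all $B_i\in{\cal A}$
have zero diagonal and all $D_i\in{\cal D}$ have zero mean. In an arbitrary
word, split off the diagonal of each $B_i$ and the mean of each interior $D_i$.
A term containing one of these has fewer factors from ${\cal A}$ after merging
neighbors. By induction, every word is a member of ${\cal D}$ plus a sum of
terms $DWD'$ with $W$ reduced. It suffices to show that reduced words are
diffuse. For $p=0$ this is Lemma 3.

For a word $W$, write $W=W_j'D_jW_j''$ for each occurrence of a factor
$D_j\in{\cal D}$. The Poincar\'e inequality and Cauchy--Schwarz give
\begin{align}
\sum_{\mu,\nu}\bigl\la(W_{\mu\nu}-\la W_{\mu\nu}\ra)^4\bigr\ra
&\le C\sum_{j,\mu,\nu}\Bigl\la\Bigl(\sum_\alpha
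(W_j')_{\mu\alpha}^2(W_j'')_{\alpha\nu}^2\Bigr)^2\Bigr\ra\nonumber\\
&\le C\sum_{j,\mu,\alpha}\bigl\la(W_j')_{\mu\alpha}^4\bigr\ra.\label{fluct}
\end{align}
If $D\in{\cal D}$ has zero mean, then (\ref{interp}), applied to the Gaussian
vector $(z,z')$, gives
\begin{equation}
\la DW\ra=\sum_j\int_0^1\bigl\la(H_j\circ W_j')W_j''\bigr\ra\,{\rm d}\sigma.
\label{mean}
\end{equation}
Here $\circ$ is the entrywise product, and $(H_j)_{\mu\alpha}$ is the inner
product of the gradients of $D_{\mu\mu}$ and $(D_j)_{\alpha\alpha}$ at the two
interpolation points. Thus $\|H_j\|\le C$. By Cauchy--Schwarz,
$\la\|H_j\circ W'\|_2^2\ra\to0$ whenever $W'$ is diffuse.

Now let $W$ be reduced with $p\ge1$. The $W_j'$ are shorter reduced words, so
$W-\la W\ra$ is diffuse by (\ref{fluct}) and induction. Apply (\ref{mean}) to
$\la W\ra=B_0\la D_1W_1''\ra$. The left factors which occur are again shorter
reduced words, so $\|\la W\ra\|_2\to0$. As its entries are bounded, $\la W\ra$
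is diffuse too. This proves Lemma 4.

On the past, put $D=\diag\nabla g(h_\mu)$ and $A=\la D\ra$, and define the
nonlinear remainder
\[
\omega=f-\la f\ra-A(h-\la h\ra).
\]
We show that $\omega$ has the second moments of an independent noise. The
Jacobians with respect to $z$ are
\[
\nabla h=\sum_{p\ge0}(LD)^pXQ_0^{1/2},\qquad\nabla\omega=(D-A)\nabla h,
\]
where $Q_0^{1/2}$ acts on the index $1,\ldots,d$, and the number of terms is at
most the number of batches. By Lemma 4 we may replace $W_j'$ in (\ref{mean}) by
its diagonal, with an error which vanishes in $\|\cdot\|_2$. For the words in
$\nabla h$, every $W_j'$ is strictly lower triangular. Hence
$\la\omega z^T\ra=\la\nabla\omega\ra$ tends to zero in $\|\cdot\|_2$. For the
words in $\nabla h\,((\nabla\omega)^\sigma)^T$, either $W_j'$ is strictly lower
triangular or $W_j''$ is upper triangular. Hence the part of
$\la\nabla\omega\,((\nabla\omega)^\sigma)^T\ra$ below the diagonal tends to zero
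in $\|\cdot\|_2$, for every $\sigma$. By (\ref{interp}) and dominated
convergence the same holds for $\Cov(\omega,\omega^\rho)$. The part above the
diagonal follows by exchanging $z$ and $z_\rho$.

The centered fields $h_\mu-\la h_\mu\ra$ have uniformly bounded fourth moments.
So (H) shows that the diagonal part $\Sigma^\rho$ of $\Cov(\omega,\omega^\rho)$
is bounded and slow. It also shows that $\la f\ra$, $A$ and $\Sigma^1$ tend to
the functions (\ref{coef}) of the Euler scheme.

The fields of the next batch involve $f$ on the past only. By (\ref{batch}),
\[
\la h\ra=L\la f\ra,\qquad h-\la h\ra=B_0z+B_1\omega,
\]
where $B_0=({\rm Id}-LA)^{-1}XQ_0^{1/2}$ and $B_1=({\rm Id}-LA)^{-1}L$ are in
${\cal A}$. By Lemma 3, $\la h\ra$ tends to $L_Z\bar g$, which is $\bar h$. Up
to an error vanishing in $\|\cdot\|_2$,
\[
\Cov(h,h^\rho)=\rho B_0B_0^T+B_1\Sigma^\rho B_1^T .
\]
By Lemma 3 its diagonal is slow. For $\rho=1$ the limit is
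$\la\phi\phi^*\ra_Y$, with $\phi=(B_0)_Y\gamma_0+(B_1)_Y\Sigma^{1/2}\gamma_1$.
This is exactly the solution of the linear part of the Euler scheme.

For the last claim in (H), differentiate (\ref{batch}) twice:
\[
\nabla^2h_\mu=\sum_\nu W_{\mu\nu}\nabla^2g(h_\nu)[\nabla h_\nu,\nabla h_\nu],
\qquad W=({\rm Id}-LD)^{-1}L .
\]
Since $\|\nabla h\|\le C$, we have
$\|\nabla^2h_\mu\|\le C\max_\nu|W_{\mu\nu}|$. The matrix $W$ has zero diagonal,
so it is diffuse by Lemma 4. Thus $\la\|\nabla^2h_\mu\|^4\ra\to0$ on average
over $\mu$. By (\ref{chat}), each linear combination of the components of
$(h_\mu,h_\mu^\rho)$ either has small variance or is nearly normal. The
covariances are bounded, so the Cram\'er--Wold theorem completes the induction.

After the last batch, apply the same computation of means and covariances to
\[
\la u\ra=X^T\la f\ra,\qquad
u-\la u\ra=u^0+X^T\bigl(A(h-\la h\ra)+\omega\bigr).
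\]
It gives $\la Q_{\kappa,R}^N\ra\to Q_{\kappa,R}(t)$. The variance at fixed $Z$
is $O(1/N)$ by the Poincar\'e inequality. Hence
$Q_{\kappa,R}^N\to Q_{\kappa,R}(t)$ in probability. Convergence in probability
is complete, so (\ref{step2}) shows that $Q_\kappa^N$ converges to
$\lim_RQ_{\kappa,R}(t)$. In the same way, (\ref{step1}) then gives Theorem 1.

We turn to Theorem 2. If $g$ is odd, then $m$, $\bar h$ and $\bar g$ vanish at
every step of the Euler scheme. So $Z$ drops out, which proves (i). Parts (ii)
and (iii) are proved together. We work with the on-line dynamics and the
original signal. All estimates are in probability, with $N\to\infty$ taken
before $t\to0$ or $\epsilon\to0$.

Gaussian tail bounds, the embedding in a circulant and the dyadic
classification of entries show that, with probability tending to one,
\begin{equation}
\max_{\mu,\nu}|K_{\mu\nu}-\delta_{\mu\nu}|\le N^{-1/3},\qquad
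\|X\|+\|L\|\le(\log N)^3,\qquad\|X\|_p\le C_p.\label{crude}
\end{equation}
Also $\|L\|_4\le C$, since triangular truncation is bounded in Schatten norms
with $1<p<\infty$ \cite{GK}. For $\nu,\nu'<\mu$ one has
$\la K_{\mu\nu}K_{\mu\nu'}\ra=\delta_{\nu\nu'}/N$. With $\one$ the vector of
ones, the averages of $|L\one|^2/N$ and of $\|L\|_2^2$ therefore both tend to
$t^2/2$. The gradient of $N^{-1}\tr K^2$ with respect to the signal has squared
norm at most $16\|KX\|_2^2/N$. So the Poincar\'e inequality gives
$\|L\|_2^2\to t^2/2$ in probability.

Put $h^0=Xu^0$, $v=h-h^0$ and $\tilde v=Lg(h^0)$. Given the signal, the mean of
$\tilde v$ is $L\one\,\bar g_0^T$, up to an error which is negligible by
(\ref{crude}). By the Poincar\'e and H\"older inequalities, the fluctuation of
$\tilde v/\sqrt N$ around this mean has root mean square at most
$C\eta\|L\|_2^{0.99}\|L\|_4^{0.01}\|X\|_{400}$. Thus $|\tilde v|/\sqrt N$ is
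$O(t^{0.99})$ in case (ii) and $O(\epsilon)$ in case (iii).

The triple $(h,h^0+\tilde v,h^0)$ is the field of the rule
$(a,b,c)\mapsto(g(a),g(c),0)$, started from three copies of $u^0$. This rule
has the same Lipschitz constant, so (\ref{chain}) applies to it. Choose the
smallest $n$ for which the right side of (\ref{chain}) is at most $t^2$,
respectively $\epsilon^3$. Then all $M_{n_j}$ are $O(\log(1/t))$, respectively
$O(\log(1/\epsilon))$. In the system ${\cal S}_n$ we have
$|v-\tilde v|\le\eta\|L\|\,|v|$. There (\ref{cell}) and the remarks after it
give $\eta\|L\|\le Ct^{0.24}$, respectively $\eta\|L\|\le C\epsilon^{0.9}$.
Returning to the true dynamics, we obtain
\[
|v-\tilde v|/\sqrt N=O(t^{1.2}),\quad\mbox{respectively}\quad O(\epsilon^{1.9}).
\]

By (\ref{rule}) and (\ref{crude}), $Q^{tN}-Q^0$ equals
$N^{-1}\sum_\mu\Phi(h_\mu)$ up to a term which vanishes as $N\to\infty$.
Expand $\Phi$ to first order around $h_\mu^0$. The remainder is at most
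\[
C(1+|h_\mu^0|)\min(|v_\mu|^2,|v_\mu|)+C|v_\mu|^2,
\]
with an extra factor $\epsilon$ in case (iii). Split the sum according to
whether the Gaussian field $|h_\mu^0|$ exceeds $t^{-0.1}$, respectively
$\epsilon^{-0.1}$, and use Cauchy--Schwarz. Up to an error $O(t^{1.7})$,
respectively $O(\epsilon^{2.9})$, this yields
\begin{equation}
Q^{tN}-Q^0=\frac1N\sum_\mu\Phi(h_\mu^0)+
\frac1N\sum_{\nu<\mu}K_{\mu\nu}\bigl(g(h_\nu^0)\cdot\nabla\bigr)\Phi(h_\mu^0).
\label{expand}
\end{equation}
Given the signal, both sums concentrate around their means over $u^0$, by the
Poincar\'e inequality and (\ref{crude}). The first mean tends to $tG$. In the
second sum, (\ref{interp}) shows that the covariance of the two random factors
is $K_{\mu\nu}(\Theta+o(1))$, uniformly in $\nu<\mu$, for a deterministic matrix
$\Theta$. These covariances contribute $\Theta t^2/2$. The products of the means
contribute $\Xi\,\one^TL\one/N+o(1)$, and
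\[
\frac1N\one^TL\one=\frac1{2N}\bigl(|X^T\one|^2-\tr K\bigr)\to\Upsilon_t .
\]
Hence $Q(t)=Q_0+tG+\Theta t^2/2+\Xi\Upsilon_t$, up to the errors just stated.
For the rule $\epsilon g$ we have $\Xi=\epsilon^2\Xi_0+O(\epsilon^3)$, so both
expansions follow. The variable $\Upsilon_t$ is not constant, which finishes
(iii). Finally, $t^{-3/2}\Upsilon_t$ is a centered Gaussian quadratic form with
variance tending to $1/3$, and so has bounded fourth moment. It cannot be
asymptotically deterministic along any sequence $t\to0$. This finishes (ii).

The condition $\Xi\ne0$ is met by ordinary backpropagation. Take a student with
$d_1$ hidden units and fields $h_i$, a teacher with $d_2$ units and fields
$y_a$, the logistic transfer function $\sigma(h)=1/(1+e^{-h})$, and
\[
\ell=\frac12\Bigl(\sum_a\sigma(y_a)-\sum_i\sigma(h_i)\Bigr)^2,\qquad
g_i=-\epsilon\,\partial\ell/\partial h_i .
\]
Start the student at zero. Then $(\bar g_0)_i=\epsilon(d_2-d_1)/8$ and
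$\partial g_i/\partial h_j=-\epsilon/16$. The entries of $\Xi$ which involve
the teacher vanish, and the others are
\[
\Xi_{ij}=\frac{\epsilon^2(d_2-d_1)^2}{32}\Bigl(1-\frac{\epsilon d_1}{16}\Bigr).
\]
The generalization error is the average of $\ell$ under ${\cal N}(0,Q)$, and
its derivative at $Q_0$ in the direction $\Xi$ is $\sum_{i,j}\Xi_{ij}/32$.
Suppose that $d_1\ne d_2$, $\epsilon>0$ and $\epsilon d_1\ne16$. By
(\ref{smallt}), the generalization error at small times then differs from one
signal to another by an amount which does not vanish as $N\to\infty$. By
continuity in $Q_0$, the same is true for sufficiently small random initial
weights. If $\sigma$ is replaced by $\tanh$ the rule is odd, and the limit is
deterministic. On a time series, self-averaging can therefore depend on the
offset of the transfer function, whereas for independent inputs both networks
are self-averaging.

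Some restrictions remain. The constant $\eta_0$ is small and has not been
optimized, and nothing is proved for large learning rates at long times. The
signal was taken Gaussian and white so that its Fourier coefficients are
independent with equal variances. Discontinuous rules, such as the perceptron
rule, are not covered. Convergence is proved in probability, the weaker of the
two notions distinguished in \cite{RU}. Accordingly, the failure of
self-averaging in Theorem 2 concerns typical signals and is not an effect of
rare events on the averages.

\end{document}
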